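# The Exact Strong Converse Exponent of Gaussian State Amplification with Noisy and Delayed State Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study message transmission and state amplification over a scalar memoryless Gaussian channel. The sender has a noisy noncausal observation of the additive Gaussian state, and may also have a strictly causal observation that is jointly Gaussian with state and noise. Under a power constraint on every transmitted block, we determine the exact exponent of the best probability of both decoding the message and meeting a squared-error target, for every rate and every positive distortion. The exponent is the value of a finite convex program, and the converse holds at every blocklength. Its zero set is the rate–state-distortion region, which we find explicitly. When the delayed observation is absent or is output feedback, this region equals the inner bound of Bandemer, Tian and Shamai.

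## I. Introduction

Suppose that the receiver of a Gaussian channel with additive Gaussian state must decode a message and also estimate the state. The sender can assist with both tasks, but it sees the state only through noise.

For a noiseless noncausal observation, Sutivong et al. [3] found the optimal tradeoff, which combines analog transmission with dirty paper coding [4]. Tian [5] solved the noisy case without a message. For the noisy case with a message, Bandemer, Tian and Shamai [1], [2] gave an inner bound based on analog signaling and Gelfand–Pinsker coding [6], and two outer bounds that in general do not meet it. Choudhuri, Kim and Mitra [7] solved the problem in which the sender has only strictly causal state knowledge. Bross and Lapidoth [8] studied feedback to a sender that observes the state perfectly.

In this work, the sender of [1] is also allowed an arbitrary memoryless, jointly Gaussian, strictly causal observation. This covers noisy or noiseless output feedback and delayed measurements of the state. We prove two results for this model.

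1. Under a per-block power constraint, we find the exact exponent of the best success probability (Theorems 1 and 2). To our knowledge, this exponent is new even for the models of [1] and [3].
2. We find the rate–state-distortion region explicitly (Theorem 3). The delayed observation enters through a single variance.

It follows that the inner bound of [1] is optimal, even with output feedback. It also follows that, when the noncausal observation is noisy, delayed state knowledge removes the distortion floor at high power but is useless at all rates close enough to capacity.

Several ingredients are borrowed. The exponent has the form found by Dueck and Körner [9] for channel coding. Conditioning on success is the change-of-measure method of [10], which gives the exact Wyner–Ziv exponent in [11]. The code joins the scheme of [1] to the block Markov scheme of [7]. Related converses for the vector Witsenhausen problem appear in [12], [13]. The step that makes our converse tight under delayed observations is a shear of the noise coordinates, in the spirit of the noise partition of [5].

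Section II defines the problem, and Sections III and IV give matching bounds on the success probability. Section V evaluates the region, and Section VI gives an example. Rates are in nats.

## II. Problem definition

The channel output is $Y_i=X_i+S_i+Z_i$, and the sender knows the sequence $S_i+Z_i'$ in advance. Here $S_i\sim\mathrm N(0,Q)$, $Z_i\sim\mathrm N(0,N)$ and $Z'_i\sim\mathrm N(0,\sigma_u^2)$ are independent, with $Q,N>0$ and $\sigma_u^2\ge0$. We scale this observation to
$$V_i=\frac{Q}{Q+\sigma_u^2}(S_i+Z_i').$$
After time $i$, the sender also learns a finite-dimensional vector $G_i$. The tuples $(S_i,Z_i,Z_i',G_i)$ are i.i.d., zero-mean and jointly Gaussian. The model of [1] is the case $G_i=0$.

An $(n,R)$ code has a message $M$, independent of these tuples and uniform on $L=\lceil e^{nR}\rceil$ values. It has encoders $X_i=x_i(M,V^n,G^{i-1})$ and a decoder that maps $Y^n$ to $(\hat M,\hat S^n)$. Fix $P>0$. We use two performance criteria.

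* As in [1], the region $\mathcal R$ is the closure of the set of pairs $(R,D)$ for which there are codes with $\mathsf E\|X^n\|^2\le nP$, $\mathsf P\{\hat M\ne M\}\to0$ and $\limsup_n\frac1n\mathsf E\|S^n-\hat S^n\|^2\le D$.
* The best success probability is
$$\pi_n(R,D)=\sup\mathsf P\{\hat M=M,\ \|S^n-\hat S^n\|^2\le nD\},$$
where the supremum is over $(n,R)$ codes that always satisfy $\|X^n\|^2\le nP$.

It is convenient to pass to independent coordinates. Let
$$Q'=\frac{Q^2}{Q+\sigma_u^2},\quad N'=Q-Q',\quad \tau=N+N',\quad \kappa=\frac{N'}{\tau},\quad N_0=\frac{NN'}{\tau}.$$
Omitting the time index, put $T=S-V+Z$, so that $\mathsf E[S|V,T]=V+\kappa T$. Define
$$A=\mathsf E[S|V,T,G]-\mathsf E[S|V,T],\qquad B=S-\mathsf E[S|V,T,G].$$
Then $V,T,A,B$ are independent, with variances $Q',\tau,N_a,N_b$, where $N_a+N_b=N_0$. Moreover,
$$Y=X+V+T,\qquad S=V+\kappa T+A+B. \tag{1}$$
Since the sender knows its own input, output feedback amounts to $G=S+Z$, possibly with independent Gaussian noise added. This gives $N_a=0$. Delayed knowledge of the state, $G=S$, gives $N_a=N_0$.

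We use only two facts about $G$.

**(G1)** Since $A$ is linear in $(V,T,G)$, there is a constant $\lambda$ such that $F=A+\lambda T$ is linear in $(V,G)$. The sender therefore knows $F^{i-1}$ at time $i$.

**(G2)** The residual $O=G-\mathsf E[G|V,T,A]$ is independent of $(V,T,A,B)$, and $X_i$ is a function of $(M,V^n,O^n,T^{i-1},A^{i-1})$.

If $N_a=0$, then $A$, $F$ and the terms belonging to them are deleted from all formulas below. The same applies to $B$ if $N_b=0$.

## III. Inner bound

For a positive semidefinite matrix $K$, let $\xi=(V,X,T,A,B,\hat S)\sim\mathrm N(0,K)$ and define $Y$ and $S$ by (1). Write $e(K)=\mathsf E_KX^2$ and $d(K)=\mathsf E_K(S-\hat S)^2$. Let
$$\psi_s(\zeta|\eta)=\frac12\left[\frac{\mathsf E_K\zeta^2}{s}-1-\ln\frac{\operatorname{Var}_K(\zeta|\eta)}{s}\right]\in[0,\infty].$$
This vanishes exactly when $\zeta$ has variance $s$ and is independent of $\eta$. Define
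$$
\begin{aligned}
\Delta(K)={}&\psi_{Q'}(V)+\psi_\tau(T|V,X)+\psi_{N_a}(A|V,X,T)+\psi_{N_b}(B|V,X,T,A,\hat S),\\
\Gamma(K)={}&\psi_{Q'}(V|Y,\hat S)+\frac12\left[\frac{\mathsf E_KT^2}{\tau}-1-\ln\frac{\mathsf E_KY^2}{\tau}\right]\\
&+\psi_{N_a}(A|V,X,T,\hat S)+\psi_{N_b}(B|V,X,T,A,\hat S).
\end{aligned}
$$
For $R,D\ge0$, the exponent is
$$E^*(R,D)=\min_{K\succeq0:\ e(K)\le P,\ d(K)\le D}\ \max\{\Delta(K),\,R+\Gamma(K)\}. \tag{2}$$

A conditional variance is an infimum of linear functions of $K$. Hence $\Delta$ and $\Gamma$ are convex and lower semicontinuous, with values in $(-\infty,\infty]$. An upper bound on $\Delta$ bounds the variances of $V,T,A,B$, and upper bounds on $e$ and $d$ then bound those of $X$ and $\hat S$. Thus (2) is a convex program whose minimum is attained.

For $K\succ0$, with mutual informations computed under $K$, subtraction gives
$$\Phi(K):=\Delta(K)-\Gamma(K)=I(V,X;Y)-I(V;Y,\hat S)-I(A;\hat S|V,X,Y).$$
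The objective in (2) is then $\Delta+(R-\Phi)_+$. For any $c\in\mathbb R$, with $U=X+(1-c)V$ and $F=A+\lambda T$, we have
$$\Phi(K)=I(U;Y)-I(U;V)-I(V,F;\hat S|U,Y)+I(U;V|Y,\hat S). \tag{3}$$
This follows by substituting
$$
\begin{aligned}
I(V,X;Y)&=I(U;Y)+I(V;Y|U),\\
I(V;Y,\hat S)&=I(U;V)+I(V;Y|U)+I(V;\hat S|U,Y)-I(U;V|Y,\hat S),\\
I(A;\hat S|V,X,Y)&=I(F;\hat S|V,U,Y).
\end{aligned}
$$
The last term of (3) vanishes for
$$c=1+\frac{\operatorname{Cov}_K(X,V|Y,\hat S)}{\operatorname{Var}_K(V|Y,\hat S)}. \tag{4}$$

**Theorem 1.** For all $R\ge0$ and $D>0$,
$$\limsup_{n\to\infty}-\tfrac1n\ln\pi_n(R,D)\le E^*(R,D).$$
Moreover, $\pi_n(R,D)\to1$ if some $K\succ0$ satisfies $\Delta(K)=0$, $\Phi(K)>R$, $e(K)<P$ and $d(K)<D$.

We use the following form of the conditional Poisson matching lemma of Li and Anantharam [14, Definition 1 and Lemma 2].

**Lemma 1.** Fix a $\sigma$-finite measure on a Polish space. There is a Poisson process $\Pi$ that selects, for each probability density $f$, a point $\Pi(f)$ with density $f$, such that the following holds. Let $\Theta$ be independent of $\Pi$, let $\Xi=\Pi(f_\Theta)$, and let $\Theta'$ be conditionally independent of $\Pi$ given $(\Theta,\Xi)$. Then, for any conditional density $g_{\Theta'}$,
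$$\mathsf P\{\Pi(g_{\Theta'})\ne\Xi\mid\Theta,\Xi,\Theta'\}\le\min\{1,\ f_\Theta(\Xi)/g_{\Theta'}(\Xi)\}.$$

*Proof of Theorem 1.* Mix a minimizer of (2) with a small multiple of the identity. By convexity, it suffices to prove the bound $\Delta(K)+(R-\Phi(K))_+$ for every $K\succ0$ with $e(K)<P$ and $d(K)<D$. Fix such a $K$, and write $f_K$ for its marginal and conditional densities and their products over time.

Choose $c$ by (4). The vector $(V,F,U,Y)$ is an invertible linear image of $(V,X,T,A)$. Write
$$\mathsf E_K[\hat S|V,F,U,Y]=\ell_1(V,F)+\ell_2(U,Y)$$
with $\ell_1,\ell_2$ linear, and let $C=\hat S-\ell_2(U,Y)$. Then $C$ equals $\ell_1(V,F)$ plus nondegenerate Gaussian noise independent of $(V,F,U,Y)$. Therefore
$$I(C;V,F)-I(C;U,Y)=I(V,F;\hat S|U,Y).$$
Fix $R_0\ge0$ with $R<\Phi(K)+R_0$. By (3), there is an $R_1$ with
$$R_1>I(C;V,F)-I(C;U,Y),\qquad R+R_1-R_0<I(U;Y)-I(U;V). \tag{5}$$

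We first construct a code for a *test system*, defined as follows.

* The $V_i$ are i.i.d. with density $f_K(v)$.
* The pair $(T_i,A_i)$ is drawn memorylessly from $f_K(t,a|V_i,X_i)$, and the sender sees $V^n$ and $F^{i-1}$.
* After transmission, the sender may use a noiseless link of rate $R_0$ to the receiver.
* After decoding, $B_i$ is drawn memorylessly from $f_K(b|V_i,X_i,T_i,A_i,\hat S_i)$.

*Codebook generation.* Use $r$ blocks of length $k=\lfloor n/r\rfloor$. Boldface denotes a block of symbols. Represent $M$ injectively by $(M_1,\dots,M_r)$, each taking at most $L_m=\lceil e^{nR/r}\rceil$ values. Let $L_0=\lceil e^{kR_0}\rceil$ and $L_1=\lceil e^{kR_1}\rceil$. For each block $j$, independently draw processes as in Lemma 1: $\Pi_j$ for $\mathbb R^k\times[L_m]\times[L_1]\times[L_0]$ and $\Pi'_j$ for $\mathbb R^k\times[L_1]$. The underlying measures are Lebesgue times counting measure.

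*Encoding.* Let $M'_0=1$. In block $j$, the sender selects
$$(\mathbf U_j,M_j,M'_{j-1},H_j)=\Pi_j\big(f_K(\mathbf u|\mathbf V_j)\times\delta_{(M_j,M'_{j-1})}\times\mathrm{Unif}[L_0]\big)$$
and transmits $\mathbf X_j=\mathbf U_j-(1-c)\mathbf V_j$. When the block ends, it selects
$$(\mathbf C_j,M_j')=\Pi_j'\big(f_K(\mathbf c|\mathbf V_j,\mathbf F_j)\times\mathrm{Unif}[L_1]\big).$$
It transmits zero in the remaining $n-rk$ positions and sends $H=(H_1,\dots,H_r)$ over the link. Averaged over the codebook, the symbols $(V,X,T,A,C)$ within each block are i.i.d. with the law specified by $K$.

*Decoding and analysis of the probability of error.* The receiver computes
$$\Pi_j\big(f_K(\mathbf u|\mathbf Y_j)\times\mathrm{Unif}([L_m]\times[L_1])\times\delta_{H_j}\big).$$
Apply Lemma 1 with $\Theta=(\mathbf V_j,M_j,M'_{j-1})$ and $\Theta'=(\mathbf Y_j,H_j)$. The error probability is at most
$$\mathsf E\min\left\{1,\ \frac{L_mL_1}{L_0}\,\frac{f_K(\mathbf U_j|\mathbf V_j)}{f_K(\mathbf U_j|\mathbf Y_j)}\right\}.$$
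For $j<r$, the receiver then computes $\Pi'_j(f_K(\mathbf c|\mathbf U_j,\mathbf Y_j)\times\delta_{M_j'})$ from its decoded values. By the union bound, we may analyze this step with the true values. Lemma 1 with $\Theta=(\mathbf V_j,\mathbf F_j,\mathbf U_j,\mathbf Y_j)$ and $\Theta'=(\mathbf U_j,\mathbf Y_j,M'_j)$ bounds its error probability by
$$\mathsf E\min\left\{1,\ \frac{f_K(\mathbf C_j|\mathbf V_j,\mathbf F_j)}{L_1\,f_K(\mathbf C_j|\mathbf U_j,\mathbf Y_j)}\right\}.$$
For fixed $r$, both bounds tend to zero by (5) and the law of large numbers.

*Estimation and analysis of estimation error.* The receiver sets $\hat{\mathbf S}_j=\mathbf C_j+\ell_2(\mathbf U_j,\mathbf Y_j)$ for $j<r$, using its decoded values, and estimates zero elsewhere. Let
$$\hat K=\frac1n\sum_{i=1}^n\xi_i\xi_i^{\mathsf T},\qquad \xi_i=(V_i,X_i,T_i,A_i,B_i,\hat S_i).$$
By the law of large numbers, $\hat K$ converges in probability to $(1-1/r)K+K'/r$, where the limit $K'$ for the last block does not depend on $r$. Hence, for any $\varepsilon>0$ and sufficiently large fixed $r$, the event
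$$\mathcal G=\{\hat M=M,\ \|\hat K-K\|\le\varepsilon\}$$
has probability tending to one. For small $\varepsilon$, this event implies $e(\hat K)\le P$ and $d(\hat K)\le D$.

Modify the encoder to transmit zeros from the first time its total energy would exceed $nP$. This changes nothing on $\mathcal G$. Then fix a realization of the codebook for which the probability of $\mathcal G$ is at least its average.

If $\Delta(K)=0$ and $\Phi(K)>R$, we may take $R_0=0$. The link then carries nothing and the test law is the true law. By (G1), this proves the second assertion.

*Return to the true channel.* For large $n$, some value $h$ gives $\mathcal G\cap\{H=h\}$ test probability at least $1/(2L_0^r)$. Remove the link and let the receiver always use $h$. By (G1) this is a valid code, and under it $\mathcal G$ still has test probability at least $1/(2L_0^r)$.

Let $\varphi_s$ be the $\mathrm N(0,s)$ density, and put $w_i=\varphi_{Q'}(V_i)\varphi_\tau(T_i)\varphi_{N_a}(A_i)\varphi_{N_b}(B_i)$. For this code, the density of the test law of $(M,V^n,T^n,A^n,B^n)$ with respect to the true law is
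$$\Lambda_K=\prod_{i=1}^n\frac{f_K(V_i)\,f_K(T_i|V_i,X_i)\,f_K(A_i|V_i,X_i,T_i)\,f_K(B_i|V_i,X_i,T_i,A_i,\hat S_i)}{w_i}. \tag{6}$$
If $\zeta$ has conditional mean $\ell(\eta)$ and conditional variance $v$ under $K$, then
$$\frac1n\sum_{i=1}^n\ln\frac{f_K(\zeta_i|\eta_i)}{\varphi_s(\zeta_i)}=\frac12\left[\frac{\mathsf E_{\hat K}\zeta^2}{s}-\frac{\mathsf E_{\hat K}(\zeta-\ell(\eta))^2}{v}-\ln\frac vs\right]. \tag{7}$$
Thus $\frac1n\ln\Lambda_K$ is a fixed affine function of $\hat K$ that equals $\Delta(K)$ at $\hat K=K$. On $\mathcal G$ it is at most $\Delta(K)+\gamma\varepsilon$, with $\gamma$ independent of $n$ and $\varepsilon$. Consequently,
$$\pi_n(R,D)\ge\frac{e^{-n(\Delta(K)+\gamma\varepsilon)}}{2L_0^r}.$$
Letting $n\to\infty$, then $\varepsilon\downarrow0$ and $R_0\downarrow(R-\Phi(K))_+$ completes the proof. ∎

## IV. Outer bound

**Theorem 2.** For all $n\ge1$, $R\ge0$ and $D>0$,
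$$\pi_n(R,D)\le e^{-nE^*(R,D)}.$$
Consequently,
$$\lim_{n\to\infty}-\tfrac1n\ln\pi_n(R,D)=E^*(R,D).$$

*Proof.* Take any $(n,R)$ code and any event $\Omega\subseteq\{\hat M=M\}$ of positive probability for which $K=\mathsf E[\hat K|\Omega]$ is finite. We show that
$$-\tfrac1n\ln\mathsf P(\Omega)\ge\max\{\Delta(K),\,R+\Gamma(K)\}. \tag{8}$$
The theorem follows by taking $\Omega$ to be the success event, since then $e(K)\le P$ and $d(K)\le D$.

Let $\bar K=K+\varepsilon I$ with $\varepsilon>0$, and write $\bar f=f_{\bar K}$. Define $\Lambda=\Lambda_{\bar K}$ by (6), and define
$$\Lambda'=L\prod_{i=1}^n\frac{\bar f(Y_i)\,\bar f(V_i|Y_i,\hat S_i)\,\bar f(A_i|V_i,X_i,T_i,\hat S_i)\,\bar f(B_i|V_i,X_i,T_i,A_i,\hat S_i)}{w_i}.$$
We claim that
$$\mathsf E\Lambda=1,\qquad \mathsf E\big[\Lambda'\mathbf 1\{\hat M=M\}\big]=1. \tag{9}$$

To prove this, condition on $O^n$, as (G2) allows. In both expectations, the factors $w_i$ cancel the density of $(V^n,T^n,A^n,B^n)$. Neither the encoder nor the decoder depends on $B^n$, so the factors for $B_i$ integrate to one.

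For $\Lambda$, next integrate $a_n,t_n,a_{n-1},\dots,t_1$ in this order, and then $v^n$. Each integral equals one, because $x_i$ depends on $(t^n,a^n)$ only through $(t^{i-1},a^{i-1})$.

For $\Lambda'$, it remains to evaluate
$$\sum_m\int\mathbf 1\{\hat m(y^n)=m\}\prod_i\bar f(y_i)\,\bar f(v_i|y_i,\hat s_i)\,\bar f(a_i|v_i,x_i,t_i,\hat s_i)\,da^n\,dt^n\,dv^n .$$
Since $x_i=y_i-v_i-t_i$, the last factor can be written as
$$\varphi_s\big(a_i-\mu t_i-\ell(v_i,y_i,\hat s_i)\big)$$
for constants $s>0$ and $\mu$ and a linear form $\ell$. Apply the shear $a_i'=a_i-\mu t_i$, which preserves Lebesgue measure.

For fixed $(m,v^n,a'^n)$, the input $x_i$ is now a function of $t^{i-1}$ alone. Thus $y_i$ equals $t_i$ plus a function of $t^{i-1}$. By Fubini's theorem, $t^n\mapsto y^n$ is a measure-preserving bijection, as in the usual treatment of Gaussian feedback [15]. The sum becomes
$$\sum_m\int\mathbf 1\{\hat m(y^n)=m\}\prod_i\bar f(y_i)\,\bar f(v_i|y_i,\hat s_i)\,\varphi_s\big(a_i'-\ell(v_i,y_i,\hat s_i)\big)\,da'^n\,dv^n\,dy^n .$$
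Here $\hat s^n$ is a function of $y^n$, and the encoder no longer appears. Summing over $m$ removes the indicator. Integrating $a'^n$, $v^n$ and $y^n$ in turn gives one, which proves (9).

By (9) and Jensen's inequality, both $\mathsf E[\ln\Lambda|\Omega]$ and $\mathsf E[\ln\Lambda'|\Omega]$ are at most $-\ln\mathsf P(\Omega)$. Evaluate them with (7), taking $\ell$ and $v$ from $\bar K$. The factor $\bar f(Y_i)/\varphi_\tau(T_i)$ is evaluated in the same way. Conditional expectation replaces $\hat K$ by $K$, and $K\preceq\bar K$ gives
$$\mathsf E_K(\zeta-\ell(\eta))^2\le v.$$
Moreover, $v\downarrow\operatorname{Var}_K(\zeta|\eta)$ as $\varepsilon\downarrow0$. The two conditional expectations therefore have limits inferior at least $n\Delta(K)$ and $\ln L+n\Gamma(K)$, respectively. Since $\ln L\ge nR$, this proves (8). ∎

*Remark 1.* The exponent depends on $G$ only through $N_a$. In particular, output feedback does not change it.

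## V. The rate–state-distortion region

For real $a,c$ and $p>0$, let
$$P_Y=a^2Q'+p+\tau,\qquad J=1+\frac{(a-c)^2Q'}{p}+\frac{c^2Q'}{\tau}.$$
Let $\mathcal R_0$ be the set of pairs $(R,D)$ with $R>0$ such that some $(a,p,c)$ satisfies
$$(a-1)^2Q'+p\le P,\qquad e^{2R}\le\frac{P_Y}{\tau J}, \tag{10}$$
$$D\ge N_b+e^{2R}\frac{\tau}{P_Y}\Big[(1-\kappa c)^2Q'+N_aJ\Big]. \tag{11}$$

**Theorem 3.** The region $\mathcal R$ equals both the zero set $\mathcal Z$ of $E^*$ and the closure of $\mathcal R_0$. In particular, $\pi_n(R,D)$ decays exponentially at every point outside $\mathcal R$.

*Proof.* The boundedness and lower semicontinuity noted after (2) give the following fact.

(∗) Suppose that $\Delta(K_j)\to0$ and that the limits superior of $\Gamma(K_j)$, $e(K_j)$ and $d(K_j)$ are at most $-R$, $P$ and $D$. Then $(R,D)\in\mathcal Z$.

In particular, $\mathcal Z$ is closed. We prove four inclusions.

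*Step 1: $\mathcal R\subseteq\mathcal Z$.* Given codes that achieve $(R,D)$, apply (8) with $\Omega=\{\hat M=M\}$. Conditioning on $\Omega$ multiplies the expected power and distortion by at most $1/\mathsf P(\Omega)$, which tends to one. Hence (∗) applies.

*Step 2: $\mathcal Z\subseteq\mathcal R$.* Let $K$ attain $E^*(R,D)=0$, and let
$$K^\circ=\operatorname{diag}(Q',P/2,\tau,N_a,N_b,1).$$
Then $\Delta(K^\circ)=0$ and $\Phi(K^\circ)=\frac12\ln(1+P/(2\tau))>0$. For $0<\delta<1$, convexity shows that $K_\delta=(1-\delta)K+\delta K^\circ\succ0$ satisfies
$$\Delta(K_\delta)=0,\quad \Phi(K_\delta)>(1-\delta)R,\quad e(K_\delta)<P,\quad \lim_{\delta\to0}d(K_\delta)\le D. \tag{12}$$
Theorem 1 gives codes whose success probability tends to one at rate $(1-\delta)R$ and distortion $D'=d(K_\delta)+\delta$.

Replace $\hat S^n$ by zero whenever $\|\hat S^n\|>\sqrt{nD'}+\sqrt{2nQ}$. This has no effect when the code succeeds and $\|S^n\|^2\le2nQ$. The complementary event has vanishing probability, so by the Cauchy–Schwarz inequality it contributes $o(1)$ to the expected distortion per symbol. Now let $\delta\to0$.

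*Step 3: $\mathcal Z\subseteq\overline{\mathcal R_0}$.* Consider any $K\succ0$ with $\Delta(K)=0$. Write $X=(a-1)V+\tilde X$, with $\tilde X$ independent of $V$ and of variance $p$. Then $V,\tilde X,T,A,B$ are independent, and for any $c$,
$$U=\tilde X+(a-c)V,\qquad Y-U=cV+T,\qquad S-B=(1-\kappa c)V+\kappa(Y-U)+A.$$
Hence $\operatorname{Var}_K(V|U,Y)=Q'/J$, and
$$I(U;Y)-I(U;V)=I(U,V;Y)-I(V;U,Y)=\tfrac12\ln\frac{P_Y}{\tau J}, \tag{13}$$
$$\nu:=\operatorname{Var}_K(S-B|U,Y)=\frac{(1-\kappa c)^2Q'}{J}+N_a. \tag{14}$$
Choose $c$ by (4), and let $\iota=I(V,F;\hat S|U,Y)\ge0$. By (3) and (13),
$$e^{2\Phi(K)}=e^{-2\iota}\frac{P_Y}{\tau J}.$$
The variable $B$ is independent of all other coordinates, and $S-B$ is a function of $(V,F,U,Y)$. Therefore
$$d(K)-N_b\ge\operatorname{Var}_K(S-B|U,Y,\hat S)\ge\nu e^{-2\iota}=\nu\,e^{2\Phi(K)}\frac{\tau J}{P_Y}.$$
Applied to $K_\delta$, these relations show that $(\Phi(K_\delta),d(K_\delta))\in\mathcal R_0$. Membership in $\mathcal R_0$ is preserved when $D$ increases or $R$ decreases to a positive value. The inclusion now follows from (12).

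*Step 4: $\overline{\mathcal R_0}\subseteq\mathcal Z$.* Given (10) and (11), take independent Gaussians $V,\tilde X,T,A,B$ with variances $Q',p,\tau,N_a,N_b$, and define $X$ and $U$ as in Step 3. Let $\theta=e^{2R}\tau J/P_Y\in(0,1]$, and put
$$\hat S=\theta\,\mathsf E[S-B|U,Y]+(1-\theta)(S-B)+Z'',$$
where $Z''\sim\mathrm N(0,\theta(1-\theta)\nu+\varepsilon)$ is independent of the rest. The resulting $K$ is positive definite, with $\Delta(K)=0$, $e(K)\le P$ and
$$d(K)=N_b+\theta\nu+\varepsilon\le D+\varepsilon.$$
Furthermore,
$$I(V,F;\hat S|U,Y)=\tfrac12\ln\left(1+\frac{(1-\theta)^2\nu}{\theta(1-\theta)\nu+\varepsilon}\right)\le\tfrac12\ln\frac1\theta .$$
By (3) and (13), $-\Gamma(K)=\Phi(K)\ge R$. Let $\varepsilon\to0$ and apply (∗). Since $\mathcal Z$ is closed, the proof is complete. ∎

We now compare with [1, Theorem 1]. For $\beta\in(0,1]$ and $\alpha\ge0$, that scheme uses
$$g=\sqrt{(1-\beta)P/Q'},\qquad X=gV+\tilde X,\qquad U=\tilde X+\alpha(1+g)V,$$
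where $\tilde X\sim\mathrm N(0,\beta P)$ is independent of $V$. It achieves the pairs with $R<I(U;Y)-I(U;V)$ and $D\ge\operatorname{Var}(S|U,Y)$.

**Corollary 1.** Let $\sigma_u^2>0$ and $N_a=0$, as in the model of [1] with or without output feedback. Then $\mathcal R$ is the closure of this inner bound.

The proof is in the Appendix. It confirms the numerical observations in [1, Remark 3].

Next, let $R_{\max}=\frac12\ln(1+P/\tau)$ be the capacity, and let $D^*(R)=\min\{D:(R,D)\in\mathcal R\}$.

**Corollary 2.** Let $\sigma_u^2>0$.

(a) For fixed $R$, $D^*(R)\to N_b$ as $P\to\infty$.

(b) For fixed $P$, there is an $R_*<R_{\max}$ such that $D^*(R)$ does not depend on $G$ for $R\in(R_*,R_{\max}]$.

*Proof.* For (a), inequality (11) gives $D^*(R)\ge N_b$, and the choice $a=c=1$, $p=P$ approaches this value.

For (b), complete the square:
$$J=\frac{P_Y}{p+\tau}+\frac{Q'(p+\tau)}{p\tau}(c-c_0)^2,\qquad c_0=\frac{a\tau}{p+\tau}.$$
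The rate condition in (10) is therefore equivalent to
$$(c-c_0)^2\le\frac{p\tau P_Y}{Q'(p+\tau)}\left(\frac{e^{-2R}}{\tau}-\frac1{p+\tau}\right). \tag{15}$$
As $R\uparrow R_{\max}$, the triples satisfying (10) thus have $p\to P$, $a\to1$ and $c-c_0\to0$ uniformly. The derivative in $c$ of the bracket in (11) is
$$-2\kappa(1-\kappa c)Q'+2N_aQ'\,\frac{p+\tau}{p\tau}(c-c_0).$$
We have $0<\kappa<1$ and $c_0\to\tau/(P+\tau)<1$. So, for $R$ close to $R_{\max}$, this derivative is negative on the whole interval (15), for every $N_a\le N_0$.

The best $c$ is then the right endpoint, where $e^{2R}\tau J=P_Y$. There (11) reads $D\ge N_0+(1-\kappa c)^2Q'/J$, which does not involve $G$. ∎

## VI. Numerical example and concluding remarks

Take the high-power example of [1], with $Q=10$, $N=\sigma_u^2=1$ and $P=77$. Then $Q'=100/11$, $\tau=21/11$ and $\kappa=N_0=10/21$.

| Sender's knowledge | Distortion at rate $R$ |
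|---|---|
| Noisy noncausal observation, with or without feedback | at least $10/21\approx0.476$ |
| Delayed state only [7, Proposition 2] | at least $\frac{10}{88}e^{2R}\approx0.114\,e^{2R}$ |
| Noisy noncausal observation and delayed state | $0.087\,e^{2R}$ is achievable for $R\le1.14$ |

The last row follows from Theorem 3 with $(a,p,c)=(3,\,447/11,\,1)$.

Theorems 1–3 determine the region, and the exponential decay of the success probability everywhere outside it. They do not determine how fast the failure probability can vanish inside the region, and we leave that question open.

## Appendix: Proof of Corollary 1

Put $a=1+g$, $p=\beta P$ and $c=(1-\alpha)a$. By (13) and (14), the closure of the inner bound of [1] is the closure of the pairs with $R>0$ and
$$e^{2R}\le\frac{P_Y}{\tau J},\qquad D\ge N_0+\frac{(1-\kappa c)^2Q'}{J}, \tag{16}$$
for some triple satisfying
$$a\ge1,\qquad p=P-(a-1)^2Q'>0,\qquad c\le a. \tag{17}$$
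Such pairs satisfy (10) and (11), so they lie in $\mathcal R_0$.

Conversely, let $(R,D)\in\mathcal R_0$, with triple $(a,p,c)$. Put $\bar a=1+\sqrt{P/Q'}$. Any triple satisfying (10) has $P_Y\le P+(2a-1)Q'+\tau\le\bar a^2Q'+\tau$, and hence
$$\tau+c^2Q'\le\tau J\le e^{-2R}(\tau+\bar a^2Q'). \tag{18}$$
Since $R>0$, this keeps $c$ below $\bar a$ by a fixed margin.

We modify the triple in five steps. Each step preserves (10), does not decrease $P_Y$, and does not increase $|1-\kappa c|$. Since $N_a=0$, each step also preserves (11).

1. Replace $(a,c)$ by $(|a|,|c|)$. This increases neither $J$ nor the power.
2. If $a<1$, raise $a$ to $1$ with $p$ fixed. The center and radius of the interval (15) do not decrease, and its center stays below $1/\kappa$. Replace $c$ by the point of the new interval nearest to $1/\kappa$.
3. Raise $p$ to $P-(a-1)^2Q'$, which does not increase $J$. Keep this relation from now on, so that $P_Y=P+(2a-1)Q'+\tau$ increases with $a$.
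4. If $c>a$, raise $a$ to $c$. By (18), $p$ stays positive, and $J$ decreases to $1+c^2Q'/\tau$.
5. Move $c$ continuously toward $1/\kappa$, raising $a$ when necessary to maintain $c\le a$. Stop as soon as $c=1/\kappa$ or $e^{2R}\tau J=P_Y$. By (18), $p$ stays bounded away from zero until then.

The final triple satisfies (17). In either stopping case,
$$e^{2R}\frac{\tau}{P_Y}(1-\kappa c)^2=\frac{(1-\kappa c)^2}{J},$$
so (10) and (11) give (16). ∎

## References

[1] B. Bandemer, C. Tian, and S. Shamai, "Gaussian state amplification with noisy state observations," *Proc. IEEE ISIT*, 2013, pp. 181–185. arXiv:1302.2178.

[2] C. Tian, B. Bandemer, and S. Shamai, "Gaussian state amplification with noisy observations," *IEEE Trans. Inf. Theory*, 2015.

[3] A. Sutivong, M. Chiang, T. M. Cover, and Y.-H. Kim, "Channel capacity and state estimation for state-dependent Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

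[4] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, 1983.

[5] C. Tian, "Amplification of the hidden Gaussian channel states," *Proc. IEEE ISIT*, 2012.

[6] S. I. Gelfand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, 1980.

[7] C. Choudhuri, Y.-H. Kim, and U. Mitra, "Causal state communication," *IEEE Trans. Inf. Theory*, 2013. arXiv:1203.6027.

[8] S. I. Bross and A. Lapidoth, "The rate-and-state capacity with feedback," *IEEE Trans. Inf. Theory*, 2018.

[9] G. Dueck and J. Körner, "Reliability function of a discrete memoryless channel at rates above capacity," *IEEE Trans. Inf. Theory*, 1979.

[10] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, 2020. arXiv:1805.04625.

[11] S. Watanabe, "Tight exponential strong converses for lossy source coding with side-information and distributed function computation," arXiv:2504.16380, 2025.

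[12] P. Grover, A. B. Wagner, and A. Sahai, "Information embedding and the triple role of control," *IEEE Trans. Inf. Theory*, 2015. arXiv:1306.5018.

[13] C. Choudhuri and U. Mitra, "On Witsenhausen's counterexample: The asymptotic vector case," *Proc. IEEE ITW*, 2012.

[14] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inf. Theory*, 2021. arXiv:1812.03616.

[15] T. M. Cover and S. Pombra, "Gaussian feedback capacity," *IEEE Trans. Inf. Theory*, 1989.
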